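\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\T}{{\cal T}}
\newcommand{\J}{{\cal J}}
\newcommand{\Ss}{{\cal S}}
\newcommand{\M}{{\cal M}}
\newcommand{\N}{{\cal N}}
\newcommand{\C}{{\cal C}}
\newcommand{\Chase}{\mathit{Chase}}
\newcommand{\fin}{\models_{\mathrm{fin}}}
\newcommand{\On}{\mathit{On}}
\newcommand{\Tr}{\mathit{Tr}}
\newcommand{\Start}{\mathit{Start}}
\newcommand{\Split}{\mathit{Split}}
\newcommand{\one}{\mathbf{1}}

\title{On the Ordering Conjecture for Rewritable Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of tuple generating dependencies that defines an infinite ordering is not finitely controllable. The converse is false, but the known counterexamples compare lengths of paths in the database, which no finite-state query language can do. We show that the converse also fails without this ability. We construct a theory under which every conjunctive query is rewritable both into datalog and into monadic second order logic, which defines no ordering over any database, and which is not finitely controllable. The reason is a bound on the dimension of a vector space.

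We then show that theories with the same rewritability and no ordering express, under the finite semantics, exactly the homomorphism-closed Boolean queries on nonempty databases whose complement is recursively enumerable. One of them has, for some database and query, a simple $\omega$-categorical countermodel and no finite one. Our theories are not BDD, and we do not decide the BDD/FC conjecture.
\end{abstract}

\section{Introduction}

Given a database $D$, a finite set $\T$ of tuple generating dependencies (TGDs) and a conjunctive query $Q$, we can ask whether $Q$ holds in all models of $D$ and $\T$, or whether it holds in all the finite ones. We write $\T,D\models Q$ and $\T,D\fin Q$ for the two statements. The second is the natural one for databases, but most algorithms decide the first. The theory $\T$ is \emph{finitely controllable} (FC) if the two agree for all $D$ and $Q$.

Inclusion dependencies \cite{R11}, guarded TGDs \cite{BGO14} and sticky TGDs \cite{GM17} are FC. Gogacz and Marcinkowski \cite{GM13} conjectured that so is every theory with the Bounded Derivation Depth property (BDD), that is, every theory under which each conjunctive query can be rewritten into a union of conjunctive queries. They proved this for single-head TGDs over binary signatures. They also pointed out that BDD cannot be the whole explanation of FC, since guarded theories need not be BDD, and they looked for the explanation in the following notion.

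\begin{definition}\label{ord}
A theory $\T$ \emph{defines an ordering} if there are a database $D$ and a conjunctive query $\Phi(\bar x,\bar y)$ such that $\Phi$ strictly and totally orders an infinite set of tuples in $\Chase(D,\T)$, while $\exists\bar x\,\Phi(\bar x,\bar x)$ is false there.
\end{definition}

Such a theory is not FC, because a finite model must identify two of the ordered tuples. The \emph{ordering conjecture} says that nothing else can go wrong. It is refuted already in \cite{GM13}, by a theory that relates the $i$-th element of a path to the $2i$-th. A recent non-FC theory of Ostropolski-Nalewaja and Thomazo \cite{OT26} has bounded treewidth and tests two paths for equal length.

Both theories can count, and they are far from being rewritable into a finite-state language (see Section~\ref{earlier}). This suggests a repair.

\begin{definition}
A theory $\T$ is \emph{MSO-rewritable} if for each conjunctive query $\Phi(\bar x)$ there is a formula $\Phi'(\bar x)$ of monadic second order logic such that, for each database $D$ and each tuple $\bar a$ in $D$, we have $\T,D\models\Phi(\bar a)$ if and only if $D\models\Phi'(\bar a)$. \emph{Datalog-rewritable} theories are defined in the same way.
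\end{definition}

Is the ordering conjecture true for MSO-rewritable theories? BDD theories are MSO-rewritable, and the theorem of Larroque, Ostropolski-Nalewaja and Thomazo on tournaments in the chase \cite{LOT25} keeps them from defining orderings. So a positive answer would give the BDD/FC conjecture in just the way that was hoped for in \cite{GM13}. Our main result is that the answer is negative.

\begin{theorem}\label{main}
There is a theory $\T_0$ that is MSO-rewritable and datalog-rewritable, does not define an ordering, and is not FC.
\end{theorem}

The theory $\T_0$ belongs to a class that we call \emph{shallow} (Definition~\ref{shallow}). All shallow theories have the first three properties listed in Theorem~\ref{main}. Yet under the finite semantics they can do everything that arbitrary theories can.

\begin{theorem}\label{capture}
Let $\C$ be a class of nonempty databases over a finite relational signature $\sigma$. The following are equivalent, where $D$ ranges over nonempty $\sigma$-databases and $Q$ is a Boolean conjunctive query without constants.
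\begin{enumerate}
\item[(i)] $\C$ is closed under homomorphisms and its complement is recursively enumerable.
\item[(ii)] $\C=\{D:\T,D\fin Q\}$ for some theory $\T$ and some $Q$.
\item[(iii)] $\C=\{D:\T,D\fin Q\}$ for some shallow theory $\T$ and some $Q$, such that $\T,D\models Q$ holds for no $D$.
\end{enumerate}
In particular, finite entailment is undecidable for a fixed shallow theory and a fixed query.
\end{theorem}

A second repair would be to look for the ordering outside the chase. An $\omega$-categorical structure with the strict order property satisfies a sentence that has no finite model \cite[Proposition~1.3]{K15}. So one might hope that a finite countermodel exists whenever there is an $\omega$-categorical countermodel without that property. This fails too, even if the two repairs are combined.

\begin{theorem}\label{simple}
There are a shallow theory $\T$, a database $D$ and a query $Q$ that have no finite countermodel, but have a countermodel which is $\omega$-categorical and simple, and so does not have the strict order property.
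\end{theorem}

Section~\ref{sec:shallow} introduces shallow theories. Theorem~\ref{main} is proved in Section~\ref{sec:main}, which contains the main new idea. In Section~\ref{sec:univ} we use $\T_0$ to hide an arbitrary first order sentence from the chase, and obtain Theorems~\ref{capture} and~\ref{simple}. Section~\ref{sec:disc} discusses related work and what remains open.

\subsection{Preliminaries}

Signatures are finite and relational, with positive arities. A \emph{theory} is a finite set of datalog rules and of TGDs $\Phi(\bar v)\Rightarrow\exists z\,R(\bar u)$, where $z$ occurs in $\bar u$. Rules contain neither constants nor equality. A \emph{database} is a finite set of atoms. A \emph{countermodel} for $\T,D,Q$ is a model of $\T$ that contains $D$ and does not satisfy $Q$.

As in \cite{GM13}, the chase is non-oblivious: a TGD creates a new element, called a \emph{null}, only if its head has no witness yet. The structure $\Chase(D,\T)$ is a model of $\T$, and it maps homomorphically, fixing $D$, into every model of $\T$ that contains $D$. For a datalog program $\Pi$ we write $\Pi(D)$ for $\Chase(D,\Pi)$.

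If all relations of a structure are pulled back along a surjection, the truth of equality-free sentences does not change. We call this \emph{cloning}. By cloning, a structure that receives a homomorphism from $D$ can be made to contain $D$, and any structure can be made to have at least two elements. Finite structures stay finite.

A theory is \emph{joinless} if no variable occurs twice in the body of a rule. Joinless theories are sticky, so we can use two published results:

\medskip\noindent$(\spadesuit)$\quad \emph{Every joinless theory is BDD \cite{CGP10} and FC \cite{GM17}.}

\medskip\noindent Here BDD applies to queries with free variables, and rewritings may contain equalities. Constants in queries can be simulated by fresh unary predicates.

\section{Shallow theories}\label{sec:shallow}

In a shallow theory all the recursion of interest happens inside the database. Once it is over, the chase only applies joinless rules.

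\begin{definition}\label{shallow}
A theory is \emph{shallow} if it has the form $\J\cup\Pi$, where $\J$ is joinless, $\Pi$ is a datalog program that includes the datalog rules of $\J$, and:
\begin{enumerate}
\item[(S1)] for each database $D$, the structure $\Chase(\Pi(D),\J)$ is a model of $\Pi$;
\item[(S2)] each relation of $\Pi(D)$ is defined in $D$ by an MSO formula that does not depend on $D$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{good}
Let $\T$ be shallow. Then:
\begin{enumerate}
\item[(i)] $\T$ is MSO-rewritable and datalog-rewritable;
\item[(ii)] if $\T,D\not\models Q$, then $\Chase(D,\T)$ maps homomorphically to a finite structure in which $Q$ is false;
\item[(iii)] $\T$ does not define an ordering.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\M=\Chase(\Pi(D),\J)$. By (S1) it is a model of $\T$. Every model of $\T$ containing $D$ contains $\Pi(D)$ and satisfies $\J$, so it receives a homomorphism from $\M$. Thus $\M$ and $\Chase(D,\T)$ are homomorphically equivalent over $D$.

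(i) Let $\Phi'$ be the rewriting of $\Phi$ under $\J$, given by $(\spadesuit)$. Then $\T,D\models\Phi(\bar a)$ if and only if $\Pi(D)\models\Phi'(\bar a)$. This is a datalog query, and by (S2) it is an MSO query.

(ii) The query $Q$ is false in $\M$. By $(\spadesuit)$ there is a finite model of $\J$ and $\Pi(D)$ in which $Q$ is false. The structure $\M$ maps to it, and hence so does $\Chase(D,\T)$.

(iii) Let $\Phi$ be as in Definition~\ref{ord} and apply (ii) to $\exists\bar x\,\Phi(\bar x,\bar x)$. Two of the ordered tuples have the same image, so the finite structure satisfies this query, a contradiction.
\end{proof}

\begin{remark}
Claim (ii) says much more than (iii). Any argument against FC that only uses a homomorphism from the chase to a finite model must fail for shallow theories. The catch is that the finite structure in (ii) need not satisfy $\Pi$.
\end{remark}

\section{Proof of Theorem~\ref{main}}\label{sec:main}

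\subsection{The main idea}\label{idea}

We begin with the combinatorial fact that $\T_0$ exploits. A \emph{colouring} of a set is just a function defined on it. A subset is \emph{saturated} by a colouring if it is a union of colour classes.

\begin{lemma}\label{rank}
Let $X$ be a finite set and let $\cal K$ be a nonempty family of at most $m$ colourings of $X$, each with at most $m$ colours. Suppose that for all distinct $p,q\in X$ we are given a colouring $\kappa_{pq}\in{\cal K}$ and a set $A_{pq}\subseteq X$ such that:
\begin{enumerate}
\item[(a)] $p\in A_{pq}$ and $q\notin A_{pq}$;
\item[(b)] for each $r\in A_{pq}$, the set $A_{pq}$ is saturated by $\kappa_{rq}$.
\end{enumerate}
Then $|X|\le m^2-m+1$.
\end{lemma}

\begin{proof}
Let $W\subseteq\mathbb{Q}^X$ be spanned by the indicator functions of all colour classes of all colourings in $\cal K$. The indicators of the classes of one colouring add up to $\one_X$. So $\one_X\in W$ and $\dim W\le 1+m(m-1)$.

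Fix $q\in X$. For a nonempty set $P\subseteq X\setminus\{q\}$ let $A_P=\bigcap_{p\in P}A_{pq}$. We claim that $\one_{A_P}\in W$. This is clear if $A_P$ is empty. Otherwise pick $r\in A_P$. By (b), all the sets $A_{pq}$ with $p\in P$ are saturated by \emph{the same} colouring $\kappa_{rq}$, and then so is their intersection. This proves the claim.

By (a), the sets $A_{pq}$ have union $X\setminus\{q\}$. Inclusion--exclusion gives
\[
\one_{\{q\}}=\one_X+\sum_{\emptyset\ne P\subseteq X\setminus\{q\}}(-1)^{|P|}\,\one_{A_P}\in W .
\]
This holds for each $q$, so $\dim W=|X|$.
\end{proof}

Our theory describes the situation of Lemma~\ref{rank} with $X$ being the set of \emph{pairs} of elements. Colourings and colours are single elements. So in a finite model with $m$ elements, counted up to an equivalence relation $E$, we get $m^2\le m^2-m+1$.

In the chase the same requirements cost nothing. There each colouring named by a null is injective, and $A_{pq}=\{p\}$ will do. What we need to check is that the requirements have nontrivial consequences only inside the database, and that MSO can compute them.

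\subsection{The theory}

In this section barred letters are pairs, for example $\bar p=(p_1,p_2)$. The predicates are read as follows:
\begin{center}
\begin{tabular}{ll}
$U(x)$ & $x$ belongs to the universe;\\
$E(x,y)$ & $x$ and $y$ count as equal;\\
$G(\bar p,\bar q,x)$ & $x$ is a name of $(\bar p,\bar q)$;\\
$F(\bar s,y,t)$ & the colouring $y$ gives $\bar s$ the colour $t$;\\
$A(x,\bar s)$ & $\bar s$ belongs to the set attached to the name $x$.
\end{tabular}
\end{center}
The theory $\T_0$ consists of these rules:
\begin{align}
&U(p_1),U(p_2),U(q_1),U(q_2)\Rightarrow\exists x\,G(\bar p,\bar q,x)\label{r1}\\
&U(s_1),U(s_2),U(y)\Rightarrow\exists t\,F(\bar s,y,t)\label{r2}\\
&G(\bar p,\bar q,x)\Rightarrow U(x)\qquad\qquad F(\bar s,y,t)\Rightarrow U(t)\label{r3}\\
&U(x)\Rightarrow E(x,x)\label{r4}\\
&G(\bar p,\bar q,x)\Rightarrow A(x,\bar p)\label{r5}\\
&E(x,y)\Rightarrow E(y,x)\qquad\qquad E(x,y),E(y,z)\Rightarrow E(x,z)\label{r6}\\
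&G(\bar p,\bar q,x),\ A(x,\bar r),\ A(x,\bar s),\ G(\bar r,\bar q,y),\ E(y,y'),\notag\\
&\qquad F(\bar s,y',t),\ E(t,t'),\ F(\bar s',y'',t')\Rightarrow A(x,\bar s')\label{r7}\\
&G(\bar p,\bar q,x),\ A(x,\bar q),\ G(\bar p',\bar q',x)\Rightarrow E(p'_i,q'_i)\qquad(i=1,2)\label{r8}
\end{align}
Let $\J_0$ consist of rules (\ref{r1})--(\ref{r5}), which are joinless, and let $\Pi_0$ consist of rules (\ref{r3})--(\ref{r8}).

\begin{remark}
Rule (\ref{r7}) expresses condition (b) of Lemma~\ref{rank}, and rule (\ref{r8}) the second half of (a). Both are stronger than the lemma needs: it would be enough to have $y''=y'$ in the first, and $\bar p'=\bar p$, $\bar q'=\bar q$ in the second. The stronger forms let us track their applications by sets of elements, namely $t'$ and $x$, instead of sets of tuples. We use this in Lemma~\ref{mso}.
\end{remark}

\subsection{What happens in finite models}

\begin{lemma}[The Main Lemma]\label{collapse}
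In every finite model of $\T_0$, any two elements of $U$ are related by $E$.
\end{lemma}

\begin{proof}
Assume that $U$ is not empty. By (\ref{r4}) and (\ref{r6}), the relation $E$ is an equivalence on $U$. Choose a set $S\subseteq U$ of representatives of its classes, and put $m=|S|$ and $X=S^2$.

For $y\in S$ and $\bar s\in X$ use (\ref{r2}) to choose $t(\bar s,y)$ with $F(\bar s,y,t(\bar s,y))$. This element is in $U$ by (\ref{r3}). Let $\kappa_y(\bar s)$ be its $E$-class. This gives at most $m$ colourings of $X$, each with at most $m$ colours.

For distinct $\bar p,\bar q\in X$ use (\ref{r1}) to choose a name $x(\bar p,\bar q)\in U$, and let $y(\bar p,\bar q)\in S$ be its representative. Put
\[
\kappa_{\bar p\bar q}=\kappa_{y(\bar p,\bar q)},\qquad
A_{\bar p\bar q}=\{\bar s\in X: A(x(\bar p,\bar q),\bar s)\}.
\]

We have $\bar p\in A_{\bar p\bar q}$ by (\ref{r5}). If $\bar q$ were in $A_{\bar p\bar q}$, then (\ref{r8}) would give $E(p_1,q_1)$ and $E(p_2,q_2)$, which is impossible for distinct pairs of representatives. So (a) holds.

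For (b), let $\bar r,\bar s\in A_{\bar p\bar q}$, and let $\bar s'\in X$ have the same colour as $\bar s$ under $\kappa_{\bar r\bar q}$. The body of (\ref{r7}) is satisfied by
\[
x=x(\bar p,\bar q),\quad y=x(\bar r,\bar q),\quad y'=y''=y(\bar r,\bar q),\quad t=t(\bar s,y'),\quad t'=t(\bar s',y').
\]
Hence $\bar s'\in A_{\bar p\bar q}$.

Lemma~\ref{rank} now gives $m^2\le m^2-m+1$, so $m=1$.
\end{proof}

\subsection{What happens in the chase}

In Section~\ref{sec:univ} we will need more sources of nulls, so we allow them now. A \emph{generator} is a pair of rules
\[
U(v_1),\dots,U(v_k)\Rightarrow\exists z\,H(v_1,\dots,v_k,z)\qquad\qquad H(v_1,\dots,v_k,z)\Rightarrow U(z)
\]
with distinct variables $v_i$ and with a predicate $H$ of its own, called a \emph{generated} predicate. Rules (\ref{r1})--(\ref{r3}) are two generators.

Let $\J$ be $\J_0$ with finitely many further generators. Let $D'$ be a database that satisfies $\Pi_0$ and the datalog rules of $\J$, and let $\M=\Chase(D',\J)$. Call the elements and atoms of $D'$ \emph{old}, and the other atoms of $\M$ \emph{new}. Inspection of the rules of $\J$ gives:

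\begin{enumerate}
\item[(N1)] An atom of a generated predicate is new if and only if its last argument is a null. Each null is the last argument of exactly one such atom.
\item[(N2)] The other new atoms are $U(z)$ and $E(z,z)$ for each null $z$, and $A(x,\bar p)$ for each new atom $G(\bar p,\bar q,x)$.
\item[(N3)] If $G(\bar p,\bar q,x)$ is new, then $p_1,p_2,q_1,q_2$ are in $U$ and $(\bar p,\bar q)$ has no old name.
\end{enumerate}
The last item is where we use that the chase is non-oblivious.

\begin{lemma}\label{inert}
$\M$ is a model of $\Pi_0$.
\end{lemma}

\begin{proof}
Rules (\ref{r3})--(\ref{r5}) belong to $\J$. Rules (\ref{r6}) hold because the new $E$-atoms are loops on nulls.

Consider a match of the body of (\ref{r7}). Suppose that $t$ is a null. Then $t'=t$ by (N2), so the two $F$-atoms coincide by (N1). Hence $\bar s'=\bar s$, and the head already occurs in the body.

Suppose now that $t$ is old. Then $t'$ is old, both $F$-atoms are old, and $y'$ is old. So $y$ is old and $G(\bar r,\bar q,y)$ is old. If $x$ were a null, then (N1) and (N2) would give $\bar r=\bar p$, and $y$ would be an old name of $(\bar p,\bar q)$, against (N3). So $x$ is old too, and every atom of the match is old. The head holds because $D'$ satisfies (\ref{r7}).

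Finally consider a match of the body of (\ref{r8}). If $x$ is old, the whole match is old. If $x$ is a null, then $\bar p'=\bar p$ and $\bar q'=\bar q$ by (N1), and $\bar p=\bar q$ by (N2). The head is $E(p_i,p_i)$, which holds by (N3) and (\ref{r4}).
\end{proof}

\subsection{What happens in the database}

\begin{lemma}\label{mso}
The relations of $\Pi_0(D)$ are defined in $D$ by fixed MSO formulas.
\end{lemma}

\begin{proof}
The relations $G$ and $F$ do not change, and $U$ is first order definable from (\ref{r3}). For $E$ and $A$ we use two nested fixpoints. Each of them is a set of elements.

For a set $C$ of elements, let $E_C$ be the symmetric and transitive closure of the following pairs: the $E$-atoms of $D$, the loops on $U$, and the pairs $(p_i,q_i)$, for $i=1,2$, with $G(\bar p,\bar q,x)\in D$ and $x\in C$. This relation is MSO-definable from $C$ and is monotone in $C$.

For an element $x$ and a set $B$ of elements, let $A_{x,B}$ be the set of all $\bar s$ such that $D$ contains $A(x,\bar s)$, or an atom $G(\bar s,\bar q,x)$, or an atom $F(\bar s,y,t)$ with $t\in B$. Call $B$ \emph{closed for} $(C,x)$ if the conditions
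\[
G(\bar p,\bar q,x),\quad \bar r,\bar s\in A_{x,B},\quad G(\bar r,\bar q,y),\quad E_C(y,y'),\quad F(\bar s,y',t),\quad E_C(t,t')
\]
imply $t'\in B$. These conditions are monotone in $B$, so there is a least closed set $B(C,x)$. It is the intersection of all closed sets, and therefore it is MSO-definable from $C$ and $x$. Let $A_C(x,\bar s)$ mean that $\bar s\in A_{x,B(C,x)}$.

We claim that $A_C$ is the least relation that contains the $A$-atoms of $D$ and satisfies (\ref{r5}) and (\ref{r7}), with $E$ read as $E_C$. It clearly has these properties. Let $A'$ be another such relation, and fix $x$. Let $B'$ be the set of all $t'$ for which the displayed conditions can be met with $A'(x,\cdot)$ in place of $A_{x,B}$. By (\ref{r5}) and (\ref{r7}) we have $A_{x,B'}\subseteq A'(x,\cdot)$, so $B'$ is closed. Hence $A_C(x,\cdot)\subseteq A_{x,B'}\subseteq A'(x,\cdot)$, as claimed.

Now call $C$ \emph{closed} if $G(\bar p,\bar q,x)$ and $A_C(x,\bar q)$ imply $x\in C$. Since $A_C$ is monotone in $C$, there is a least closed set $C_0$, and it is MSO-definable. The relations $E_{C_0}$ and $A_{C_0}$ satisfy (\ref{r4})--(\ref{r8}), so they contain the relations $E$ and $A$ of $\Pi_0(D)$.

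For the converse, let $C'$ be the set of all $x$ such that $\Pi_0(D)$ contains $G(\bar p,\bar q,x)$ and $A(x,\bar q)$ for some $\bar p,\bar q$. Then $E_{C'}\subseteq E$ by (\ref{r4}), (\ref{r6}) and (\ref{r8}). So $A_{C'}\subseteq A$ by the claim, and $C'$ is closed. Thus $C_0\subseteq C'$, which gives $E_{C_0}\subseteq E$ and $A_{C_0}\subseteq A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemmas~\ref{inert} and~\ref{mso} the theory $\T_0$ is shallow, so Lemma~\ref{good} applies to it. Let $D=\{U(a),U(b)\}$. Then $\Pi_0(D)$ only adds $E(a,a)$ and $E(b,b)$. By (N2) and Lemma~\ref{inert}, the structure $\Chase(\Pi_0(D),\J_0)$ is a model of $\T_0$ in which $E(a,b)$ is false. By Lemma~\ref{collapse}, $E(a,b)$ is true in every finite model of $\T_0$ and $D$.
\end{proof}

\section{From one example to all of first order logic}\label{sec:univ}

\subsection{Hiding a theory from the chase}

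The theory $\T_0$ gives us a test. In a finite model every element of $U$ is $E$-equivalent to an element of the database, provided that the database meets $U$. In the chase no null is. We now run an arbitrary theory only on the elements that pass this test.

\begin{lemma}\label{hide}
From a theory $\Ss$ over a signature $\tau$ and a Boolean conjunctive query $Q$ over $\tau$ (nonempty and without constants) one can compute a shallow theory $\Ss^*$ and a query $Q^*$ such that, for every nonempty $\tau$-database $D$:
\begin{enumerate}
\item[(i)] $\Ss^*,D\not\models Q^*$;
\item[(ii)] $\Ss^*,D\fin Q^*$ if and only if $\Ss,D\fin Q$;
\item[(iii)] if $\N$ is a countermodel for $\Ss,D,Q$ with two distinct elements $0$ and $1$, then $\Ss^*,D,Q^*$ has a countermodel with the same domain, whose relations are first order definable in $(\N,0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume that $\tau$ is disjoint from the signature of $\T_0$. The joinless part $\J$ of $\Ss^*$ is $\J_0$ together with:
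\begin{itemize}
\item a generator for a predicate $K_R(\bar u,x)$, for each $R\in\tau$, where $\bar u$ has the arity of $R$;
\item a generator for a predicate $W_\rho(\bar v,z)$, for each existential rule $\rho$ of $\Ss$, where $\bar v$ lists the variables of the body of $\rho$.
\end{itemize}
We also add unary predicates $\Tr$ (for ``trusted'') and $\On_R$. Think of $x$ in $K_R(\bar u,x)$ as a switch that stores the truth value of $R(\bar u)$. For a conjunctive query $\Phi$ over $\tau$, let $\Phi^*$ result from replacing each atom $R(\bar u)$ by
\[
K_R(\bar u,x),\ \Tr(x),\ \On_R(x),
\]
with a fresh existential variable $x$ each time. This defines $Q^*$.

The program $\Pi$ consists of $\Pi_0$, the datalog rules of $\J$, and the following rules, for all $R\in\tau$, all positions $i$, and all rules $\rho$ of $\Ss$:
\begin{align}
&R(\bar u)\Rightarrow U(u_i)\qquad\qquad R(\bar u)\Rightarrow\Tr(u_i)\label{h1}\\
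&\Tr(x),E(x,y)\Rightarrow\Tr(y)\label{h2}\\
&R(\bar u),K_R(\bar u,x),\Tr(x)\Rightarrow\On_R(x)\label{h3}\\
&\Phi^*(\bar v),W_\rho(\bar v,z),K_R(\bar u,x),\Tr(x)\Rightarrow\On_R(x)\label{h4}
\end{align}
In (\ref{h4}), $\rho$ is $\Phi(\bar v)\Rightarrow\exists z\,R(\bar u)$. If $\rho$ is a datalog rule, the atom $W_\rho$ is left out.

\emph{The theory $\Ss^*=\J\cup\Pi$ is shallow.} Take any database $D$ over its full signature, and let $\M=\Chase(\Pi(D),\J)$. It satisfies $\Pi_0$ by Lemma~\ref{inert}. It has no new atoms of $\tau$, of $\Tr$ or of $\On_R$, and its new $E$-atoms are loops on nulls. So (\ref{h1}) and (\ref{h2}) hold.

In a match of (\ref{h3}) or (\ref{h4}) every $K$-atom has a trusted last argument, so by (N1) it is old. In (\ref{h4}) the variable $z$ occurs in $\bar u$, so its value is old, and the $W_\rho$-atom is old as well. Thus the whole match lies in $\Pi(D)$, where the rule holds. This proves (S1).

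For (S2), note that $U$ is still first order definable, and that $\Tr$ and $\On_R$ do not occur in $\Pi_0$. So $E$ and $A$ are defined as in Lemma~\ref{mso}. The remaining relations are computed from MSO-definable ones by monadic datalog, so they are MSO-definable.

(i) A $\tau$-database has no $K$-atoms. So in $\M$ the last argument of each $K$-atom is a null, which is not trusted. Hence $Q^*$ is false in $\M$.

(iii) Keep the $\tau$-relations of $\N$, and let $U$, $E$, $G$, $F$, $A$ and $\Tr$ be full relations. Put $\On_R=\{1\}$. Let $K_R(\bar u,x)$ hold if $x=1$ and $R(\bar u)$ is true, or if $x=0$ and $R(\bar u)$ is false. Then $\Phi^*$ is equivalent to $\Phi$, for each $\Phi$. Let $W_\rho(\bar v,z)$ hold if $\Phi(\bar v)$ implies $R(\bar u)$. Each $\bar v$ has such a $z$ because $\N$ satisfies $\rho$. All rules of $\Ss^*$ now hold, and $Q^*$ is false.

(ii) A finite countermodel for $\Ss,D,Q$ can be cloned to have two elements, and then (iii) gives a finite countermodel for $\Ss^*,D,Q^*$.

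Conversely, let $\M$ be a finite countermodel for $\Ss^*,D,Q^*$. As $D$ is nonempty, (\ref{h1}) gives a trusted element of $U$. By Lemma~\ref{collapse} and (\ref{h2}), \emph{all} elements of $U$ are trusted. So every tuple over $U$ has a trusted switch for each $R$ of the right arity.

Define $\N$ on $U$ by letting $R(\bar u)$ hold if $R(\bar u)^*$ holds in $\M$. It contains $D$ by (\ref{h1}) and (\ref{h3}). If the body of a rule $\rho$ holds in $\N$ at $\bar v$, take $z\in U$ with $W_\rho(\bar v,z)$ (when $\rho$ is existential) and a trusted switch for the head atom. Rule (\ref{h4}) turns the switch on. So $\N$ is a model of $\Ss$. It does not satisfy $Q$, since $\M$ does not satisfy $Q^*$.
\end{proof}

\subsection{First order sentences as theories}

The next lemma removes disjunction by giving each fact an extra argument, a possible world. Devices of this kind are known, see Section~\ref{earlier}. We give a proof because we need to keep both finiteness and definability.

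\begin{lemma}\label{horn}
From a first order sentence $\varphi$ over a relational signature $\sigma$, with equality allowed, one can compute a theory $\Ss$ and a query $Q$ such that, for every nonempty $\sigma$-database $D$:
\begin{enumerate}
\item[(i)] $\Ss,D,Q$ has a finite countermodel if and only if $D$ maps homomorphically to a finite model of $\varphi$;
\item[(ii)] if $\N$ is a model of $\varphi$ that contains $D$ and has two distinct elements $0$ and $1$, then $\Ss,D,Q$ has a countermodel with the same domain, whose relations are first order definable in $(\N,0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace equality by a fresh predicate and add axioms saying that it is a congruence. Models of $\varphi$ and their clones are models of the new sentence, and each model of the new sentence has a quotient that is a model of $\varphi$. So we may assume that $\varphi$ is equality-free. Put it in negation normal form, with variables $\bar v=(v_1,\dots,v_n)$.

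We use a predicate $P_\psi(w,\bar v)$ for each subformula $\psi$, and a predicate $R'(w,\bar u)$ for each relation symbol $R$. They say that $\psi$, respectively $R(\bar u)$, is true in the world $w$. The predicate $Z$ marks inconsistent worlds and $V$ marks the domain. Write $\bar v[z/i]$ for $\bar v$ with $v_i$ replaced by $z$. The rules are:
\begin{align*}
&R(\bar u)\Rightarrow V(u_i) && P_\psi(w,\bar v)\Rightarrow V(v_i)\\
&V(z)\Rightarrow\exists w\,\Start(w) && \Start(w),V(z)\Rightarrow P_\varphi(w,z,\dots,z)\\
&\Start(w),R(\bar u)\Rightarrow R'(w,\bar u) && P_{R(\bar u)}(w,\bar v)\Rightarrow R'(w,\bar u)\\
&P_{\neg R(\bar u)}(w,\bar v),R'(w,\bar u)\Rightarrow Z(w) && P_{\psi_1\wedge\psi_2}(w,\bar v)\Rightarrow P_{\psi_j}(w,\bar v)\\
&P_{\exists v_i\psi}(w,\bar v)\Rightarrow\exists z\,P_\psi(w,\bar v[z/i]) && P_{\forall v_i\psi}(w,\bar v),V(z)\Rightarrow P_\psi(w,\bar v[z/i])
\end{align*}
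and, with $j=1,2$ and with $Y$ ranging over all the predicates $P_\psi$ and $R'$,
\begin{align*}
&P_{\psi_1\vee\psi_2}(w,\bar v)\Rightarrow\exists w_1,w_2\ \big(\Split(w,w_1,w_2)\wedge P_{\psi_1}(w_1,\bar v)\wedge P_{\psi_2}(w_2,\bar v)\big)\\
&\Split(w,w_1,w_2),Y(w,\bar u)\Rightarrow Y(w_j,\bar u)\\
&\Split(w,w_1,w_2),Z(w_1),Z(w_2)\Rightarrow Z(w).
\end{align*}
The rule for disjunction is put into our format with two auxiliary predicates, which stand for its head and for the projection of its head that forgets $w_2$. The query is $Q=\exists w\,(\Start(w)\wedge Z(w))$.

(ii) Let $1$ be the only consistent world. Keep the relations of $\N$, let $V$ be everything, and put $\Start=\{1\}$. Let $Z(w)$ mean $w\ne1$. For $w\neq 1$ make all atoms $P_\psi(w,\bar v)$ and $R'(w,\bar u)$ true, and for $w=1$ give them their truth values in $\N$. Let $\Split(w,w_1,w_2)$ say that $w=1$ if and only if $1\in\{w_1,w_2\}$. The rule for disjunction is witnessed by $(1,0)$ or $(0,1)$ if $w=1$, and by $(0,0)$ otherwise. The other rules are immediate, and $Q$ is false.

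(i) The ``if'' part follows from (ii) by cloning. For the other part take a finite countermodel. For an element $w$ let $\Gamma(w)$ be the set of all pairs $(Y,\bar u)$ such that $Y(w,\bar u)$ holds. There is an element $w_0$ in $\Start$, and it is not in $Z$. Among the elements $w\notin Z$ with $\Gamma(w)\supseteq\Gamma(w_0)$ choose one for which $\Gamma(w)$ is maximal. Define $\N$ on $V$ by reading $R(\bar u)$ as $R'(w,\bar u)$. This finite structure contains $D$.

We show by induction on $\psi$ that $P_\psi(w,\bar v)$ implies that $\psi$ is true in $\N$ at $\bar v$. For negated atoms use $w\notin Z$. For a disjunction take $w_1,w_2$ as in its rule. Some $w_j$ is not in $Z$, and $\Gamma(w_j)\supseteq\Gamma(w)$. By maximality the two sets are equal, so $P_{\psi_j}(w,\bar v)$ holds. The remaining cases follow directly from the rules. Since $P_\varphi(w,z,\dots,z)$ holds for $z\in V$, we get $\N\models\varphi$.
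\end{proof}

\subsection{Proof of Theorem~\ref{capture}}

Lemma~\ref{hide} gives (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(ii) is trivial. For (ii)$\Rightarrow$(i), note that finite countermodels can be enumerated, and that by cloning a finite countermodel for $D$ gives one for each database that maps to $D$.

Assume (i). We use the standard consequence of Trakhtenbrot's encoding of computations in finite structures (see \cite[Chapter~9]{L04}): for each recursively enumerable, isomorphism-closed class $\cal K$ of finite $\sigma$-structures there is a first order sentence $\varphi$, over a larger signature with a unary predicate $P$, whose finite models induce on $P$ exactly the members of $\cal K$. The sentence describes an order on $P$ and an accepting computation on the resulting code, laid out on additional elements. We also let it say that $\sigma$-atoms hold only inside $P$.

Let $\cal K$ consist of the finite structures whose set of atoms is a nonempty database outside $\C$. A nonempty $\sigma$-database maps to a finite model of $\varphi$ if and only if it maps to a database outside $\C$. Since $\C$ is closed under homomorphisms, this happens if and only if it is itself outside $\C$. So Lemma~\ref{horn} gives (ii).

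Finally, let $L_n$ be the directed path of length $n$, with its two ends marked by two different unary predicates. Then $L_n$ maps to $L_k$ only if $n=k$. Let $H$ be an undecidable, recursively enumerable set of positive integers, and let $\C$ consist of the nonempty databases that map to no $L_k$ with $k\in H$. This class satisfies (i) and is undecidable. \qed

\subsection{Proof of Theorem~\ref{simple}}

Let $\varphi$ say that the domain is a nonzero vector space over $\mathbb{F}_2$ with two bilinear forms $\beta_1$ and $\beta_2$, and that
\[
\forall v,w\ \big((v,w)\ne(0,0)\ \Rightarrow\ \exists u\ \beta_1(v,u)\ne\beta_2(w,u)\big).
\]
Addition is given by its graph, and each form by the set of pairs on which it is $1$. Let a unary predicate $P$ define the nonzero vectors, and put $D=\{P(a)\}$.

The sentence $\varphi$ has no finite model. It says that the linear map $(v,w)\mapsto\beta_1(v,\cdot)+\beta_2(w,\cdot)$ embeds the square of the space in its dual. In a finite dimension $n>0$ this would give $2n\le n$.

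Now consider the class of all finite $\mathbb{F}_2$-spaces with two arbitrary bilinear forms. A form can be prescribed freely on pairs of basis vectors, so this class has the amalgamation property. It is uniformly locally finite, so its Fra\"iss\'e limit $\N$ is $\omega$-categorical and, in the language with addition as a function, eliminates quantifiers \cite[Section~7.1]{H93}. It satisfies $\varphi$, because we can adjoin to the span of $v$ and $w$ a vector $u$ for which $\beta_1(\cdot,u)$ and $\beta_2(\cdot,u)$ are any two given linear functionals on that span.

The structure $\N$ is simple. By the Kim--Pillay criterion \cite{KP97} it is enough to exhibit an invariant, symmetric and transitive independence relation with finite character, local character, extension and the independence theorem. We take linear independence, for which only the last property needs a comment.

Let $B_1,B_2$ be subspaces independent over a common subspace $C$. Let $p_1(\bar x)$ and $p_2(\bar x)$ be types over $B_1$ and $B_2$ that agree on $C$ and are independent over $C$. Extend a basis of $C$ by bases, modulo $C$, of $B_1$, of $B_2$ and of the span of $C\bar x$, and treat all these vectors as independent. The values of the forms on each pair of them are prescribed by $p_1$, by $p_2$, or by the structure on $B_1+B_2$. These prescriptions agree where they overlap. By bilinearity and quantifier elimination they define a common extension of $p_1$ and $p_2$ that is independent over $C$.

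Apply Lemma~\ref{horn} to $\varphi$, and then Lemma~\ref{hide}. We get a shallow theory and a query with no finite countermodel over $D$. We also get a countermodel that is a reduct of a definitional expansion of $\N$ with two elements named. Such a structure is again $\omega$-categorical and simple, and simple structures do not have the strict order property. \qed

\section{Discussion}\label{sec:disc}

\subsection{Earlier examples and earlier ideas}\label{earlier}

To our knowledge, $\T_0$ is the first non-FC theory that is MSO-rewritable and defines no ordering. Let us check that the two examples mentioned in the Introduction are not MSO-rewritable.

\begin{example}
The theory from Section 5.5 of \cite{GM13} consists of $E(x,y)\Rightarrow\exists z\,E(y,z)$ and
\[
R(x,y),E(x,x'),E(y,z),E(z,y')\Rightarrow R(x',y').
\]
Take an $E$-path $a_0,\dots,a_n$ with the atom $R(a_0,a_0)$. The certain answers to $R(x,y)$ are the pairs $(a_i,a_{2i})$ with $2i\le n$. On paths MSO defines only regular properties, and this one is not regular.
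\end{example}

\begin{example}
The theory of \cite{OT26} consists of the same existential rule, $E(x,y)\Rightarrow\mathit{Same}(y,y)$, and
\[
\mathit{Same}(y,y'),E(x,y),E(x',y')\Rightarrow\mathit{Same}(x,x').
\]
Take two $E$-paths that share only their last element. Their first elements are related by $\mathit{Same}$ exactly when the paths have equal lengths. Again this is not regular.
\end{example}

Several of our tools come from elsewhere. Bounding a set by the dimension spanned by indicator functions, as in Lemma~\ref{rank}, is the linear algebra method familiar from the Graham--Pollak theorem \cite{GP71}. Datalog queries that are also MSO queries were studied by Rudolph and Kr\"otzsch \cite{RK13} and by Bodirsky, Kn\"auer and Rudolph \cite{BKR21}. The way we treat $x$ as a parameter in Lemma~\ref{mso} is the ``flag and check'' pattern of \cite{RK13}.

The reduction of first order satisfiability to Horn theories in Lemma~\ref{horn} is in the spirit of McKenzie's reduction to equations \cite{M75}, and possible worlds are used to remove disjunction from existential rules in \cite{BCKRT21}. The equivalence of (i) and (ii) in Theorem~\ref{capture} is the finite counterpart of a theorem of Rudolph and Thomazo \cite{RT15}. What is new there is (iii). That generic bilinear maps fail to be pseudofinite, for reasons of dimension, goes back to Macpherson and Tent \cite{MT24}. What is new in Theorem~\ref{simple} is that this can happen in a rewritable theory whose chase contains no ordering.

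\subsection{What this means for the BDD/FC conjecture}

The conjecture is listed as open in \cite{LOT25,OT26}, and our results neither prove nor refute it. They do rule out one way of proving it. It is tempting to show first that the chase of a BDD theory has no orderings, no large cliques, or even good finite homomorphic images, and then to deduce FC using only the finite-state nature of the rewriting. By Lemma~\ref{good}, shallow theories have MSO rewritings and such finite images. So the second step has to use more about the rewriting than its being an MSO formula.

\subsection{Between BDD and MSO}

We do not know whether every theory that is rewritable into monadic datalog, or into frontier-guarded datalog, is FC. A positive answer for the latter would cover BDD and guarded theories at once. Our example does not reach these languages: the recursion for $A$ carries the parameter $x$, and $E$ is transitive. The parameter seems essential to our argument, since Lemma~\ref{rank} needs all the sets that contain $r$ to be saturated by one colouring.

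We also do not know whether there is an MSO-rewritable, non-FC theory for which \emph{every} database and non-entailed query have an $\omega$-categorical countermodel without the strict order property. Theorem~\ref{simple} provides such a countermodel only for one database and query on which FC fails.

\begin{thebibliography}{99}

\bibitem{BGO14} V. B\'ar\'any, G. Gottlob, M. Otto; \emph{Querying the guarded fragment}; Logical Methods in Computer Science 10(2), 2014.

\bibitem{BKR21} M. Bodirsky, S. Kn\"auer, S. Rudolph; \emph{Datalog-expressibility for monadic and guarded second-order logic}; Proc. ICALP 2021.

\bibitem{BCKRT21} C. Bourgaux, D. Carral, M. Kr\"otzsch, S. Rudolph, M. Thomazo; \emph{Capturing homomorphism-closed decidable queries with existential rules}; Proc. KR 2021; arXiv:2107.07811.

\bibitem{CGP10} A. Cal\`i, G. Gottlob, A. Pieris; \emph{Advanced processing for ontological queries}; Proc. VLDB Endowment 3(1):554--565, 2010.

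\bibitem{GM13} T. Gogacz, J. Marcinkowski; \emph{On the BDD/FC conjecture}; Proc. PODS 2013, pp. 127--138; arXiv:1408.2081.

\bibitem{GM17} T. Gogacz, J. Marcinkowski; \emph{Converging to the chase -- a tool for finite controllability}; J. Comput. Syst. Sci. 83(1):180--206, 2017.

\bibitem{GP71} R. L. Graham, H. O. Pollak; \emph{On the addressing problem for loop switching}; Bell System Technical Journal 50:2495--2519, 1971.

\bibitem{H93} W. Hodges; \emph{Model Theory}; Cambridge University Press, 1993.

\bibitem{KP97} B. Kim, A. Pillay; \emph{Simple theories}; Annals of Pure and Applied Logic 88:149--164, 1997.

\bibitem{K15} A. Kruckman; \emph{Disjoint $n$-amalgamation and pseudofinite countably categorical theories}; arXiv:1510.03539.

\bibitem{LOT25} L. Larroque, P. Ostropolski-Nalewaja, M. Thomazo; \emph{No cliques allowed: the next step towards BDD/FC conjecture}; Proc. ACM Manag. Data 3(2), 2025; arXiv:2603.09558.

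\bibitem{L04} L. Libkin; \emph{Elements of Finite Model Theory}; Springer, 2004.

\bibitem{MT24} D. Macpherson, K. Tent; \emph{Omega-categorical pseudofinite groups}; preprint, 2024.

\bibitem{M75} R. McKenzie; \emph{On spectra, and the negative solution of the decision problem for identities having a finite nontrivial model}; J. Symbolic Logic 40:186--196, 1975.

\bibitem{OT26} P. Ostropolski-Nalewaja, M. Thomazo; \emph{Bounded treewidth rulesets are not finitely controllable}; arXiv:2611.27461, 2026.

\bibitem{R11} R. Rosati; \emph{On the finite controllability of conjunctive query answering in databases under open-world assumption}; J. Comput. Syst. Sci. 77(3):572--594, 2011.

\bibitem{RK13} S. Rudolph, M. Kr\"otzsch; \emph{Flag \& check: data access with monadically defined queries}; Proc. PODS 2013.

\bibitem{RT15} S. Rudolph, M. Thomazo; \emph{Characterization of the expressivity of existential rule queries}; Proc. IJCAI 2015.

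\end{thebibliography}
\end{document}
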